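# Switch-Limited Combinatorial Integral Approximation on Equidistant Grids: Near-Linear Time for Three Modes and a Conditional Quadratic Lower Bound for Four

Claude

*Autonomous unpublished manuscript*

**Abstract** The *combinatorial integral approximation* (CIA) problem asks for a binary control with a limited number of switches whose accumulated deviation from a relaxed control is minimal. For two modes on an equidistant grid with $N$ intervals, the adaptive maximum dwell rounding of Sager and Zeile solves it to a prescribed tolerance in near-linear time. We determine how far this can be extended. Unless the Strong Exponential Time Hypothesis fails, no algorithm solves the problem with a fixed number $n\ge4$ of modes in time $O(N^{n-2-\varepsilon})$. This holds on equidistant grids and for bang-bang relaxed controls, and a quantitative version holds for approximate solutions. For three modes and equidistant grids, we give an exact algorithm that uses $O(N\log^3N)$ arithmetic operations for every switching limit. Under the hypothesis, three is therefore the largest number of modes that admits exact rounding in near-linear time.

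**Keywords** Mixed-integer optimal control · combinatorial integral approximation · total variation · fine-grained complexity

**Mathematics Subject Classification (2020)** 49M27 · 68Q17 · 90B35 · 90C11

## 1 Introduction

A mixed-integer optimal control problem can be solved approximately by computing a relaxed control and rounding it. Under regularity assumptions, the resulting state error is at most proportional to the accumulated deviation between the two controls [10]. Sager, Jung and Kirches [11] proposed to minimize this deviation subject to combinatorial constraints. We consider the case in which the total variation of the binary control, that is, its number of switches, is limited. We call this problem (CIA).

Sager and Zeile [12] introduced *maximum dwell rounding*, which keeps a mode active for as long as a given deviation threshold permits. Combined with bisection on the threshold, it solves (CIA) to any tolerance for two modes on an equidistant grid, with $O(N)$ work per bisection step [12, Theorem 2]. For more modes, its optimality depends on additional assumptions. On their three-mode benchmark, both this method and a node-limited run of the Branch & Bound method of [7, 11] miss the optimum on several instances [12, Table 1].

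The shortest path method of Bestehorn et al. [1] minimizes switching costs exactly for a given threshold and any number $n$ of modes; see also [2, 3]. Its run time is linear in $N$ when the threshold is a fixed multiple of the grid length. For a threshold of $\theta$ grid lengths, however, its graph can have on the order of $N\theta^{n-1}$ vertices. With at most $\sigma_{\max}$ switches, the optimal threshold can be of order $N/\sigma_{\max}$ [12, Corollary 5]. When few switches are allowed, the graph can thus have cubic size already for three modes.

Related problems have been studied in scheduling and computational geometry. Glassey [5] treated changeover minimization as a shortest path problem in a production state space. Bruno and Downey [4] proved NP-hardness for sequencing problems with deadlines and changeover costs. We borrow two ideas from elsewhere. Splitting the variables of a formula into groups and listing the assignments of each group is the standard starting point for conditional lower bounds [9, 13]. The observation that only a constant range of distance labels matters in each cell of a decomposition is familiar from minimum-link path algorithms [8].

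### 1.1 Contribution

All results concern equidistant grids. The Strong Exponential Time Hypothesis (SETH) [6] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

We first show that a single forced switch can evaluate an arbitrary monotone function, with the accumulated deviations of the inactive modes serving as registers. This yields a lower bound (Theorem 1). Under SETH and for fixed $n\ge4$, solving (CIA) up to an additive error of $N^\gamma$ grid lengths requires time

$$N^{(n-2)(1-\gamma)-o(1)},$$

provided that $\gamma\ge0$ and $(n-2)(1-\gamma)>1$. For four modes, exact solution thus requires essentially quadratic time. Even an error of $N^{0.49}$ grid lengths cannot be guaranteed in near-linear time.

We then show that the barrier begins exactly at four modes. For $n=3$, we minimize the number of switches for a given threshold with $O(N\log^2N)$ operations and solve (CIA) exactly with $O(N\log^3N)$ operations (Theorem 2). No assumption is made on the relaxed control, the threshold or the switching limit.

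### 1.2 Outline

Section 2 states the problems in terms of lattice paths. Section 3 proves the lower bound for $n\ge4$. Section 4, which is independent of Section 3, presents the algorithm for $n=3$. Section 5 concludes.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, denote unit vectors by $e_i$, and set $|W|=\sum_iW_i$. Time is scaled so that every grid interval has length one. Upper bounds count arithmetic operations, comparisons and roundings at unit cost. The lower bound refers to the usual word RAM.

## 2 (CIA) as a Lattice Path Problem

**Definition 1 ((CIA) and (CIA-$\theta$))** A *relaxed control* is a matrix $a\in[0,1]^{n\times N}$ whose columns sum to one. A *binary control* $w$ is such a matrix with entries in $\{0,1\}$. A *switch* is a pair of consecutive columns of $w$ that differ. Let

$$\theta(w)=\max_{i\in[n],\,t\in[N]}\Big|\sum_{l=1}^t(a_{i,l}-w_{i,l})\Big|.$$

Problem (CIA) is to minimize $\theta(w)$ over all binary controls with at most $\sigma_{\max}$ switches. Its optimal value is $\theta^*$. For $\theta\ge0$, problem (CIA-$\theta$) is to minimize the number of switches subject to $\theta(w)\le\theta$. Its optimal value is $\sigma^*$, with $\sigma^*=\infty$ if it is infeasible.

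**Definition 2 (Tube and paths)** Let $A_i(t)=\sum_{l\le t}a_{i,l}$, where the last column of $a$ is repeated for $l>N$. A point $W\in\mathbb N_0^n$ has *time* $|W|$ and *deviation*

$$x(W)=A(|W|)-W.$$

The *tube* is $\mathcal T=\{W\in\mathbb N_0^n:\|x(W)\|_\infty\le\theta\}$. A *step* of mode $j$ leads from $W$ to $W+e_j$. A *block* of mode $j$ consists of zero or more such steps. A *path* is a nonempty sequence of consecutive blocks that stays in $\mathcal T$. Its *cost* is the number of blocks minus one.

Thus $\sigma^*$ is the least cost of a path from $0$ to a point of time at least $N$. Allowing empty blocks, or consecutive blocks of the same mode, does not change this minimum.

We use the following facts without further comment. The entries of $x(W)$ sum to zero. A step of mode $j$ decreases $x_j$ and increases every other entry, in each case by an amount in $[0,1]$. Consequently, a block stays in $\mathcal T$ if both of its endpoints lie in $\mathcal T$.

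## 3 Lower Bounds on the Run Time for $n\ge4$

In this section the relaxed control is binary. We write it as a word over the alphabet $[n]$, with $i^s$ denoting $s$ copies of the letter $i$. We work with $y=-x$. The threshold $\theta$ is a positive integer, and $P=4\theta+1$.

Certain subwords $i^P$ will be designated as *anchors*. A control with $\theta(w)\le2\theta$ uses mode $i$ on at least one letter of an anchor $i^P$, since otherwise $y_i$ would drop by more than $4\theta$.

### 3.1 A switch as an arithmetic operation

**Definition 3 (Table and switching word)** A *table* is a nondecreasing integer-valued function $F$ on a nonempty finite integer interval $[\lambda,\lambda']$. It has *size at most* $R$ if its domain and its values lie in $[-R,R]$. We extend it by $F(u)=-\infty$ for $u<\lambda$ and $F(u)=F(\lambda')$ for $u>\lambda'$.

For modes $j\ne k$ and a table of size at most $\theta$, the *switching word* is the concatenation

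$$G(j,k,F)=k^{\theta+\lambda}\;j^P\;\prod_{u=\lambda+1}^{\lambda'}\big(k\,j^{F(u)-F(u-1)}\big)\;k^P\;j^{\theta-F(\lambda')}.$$

Its anchors are the displayed factors $j^P$ and $k^P$.

**Lemma 1 (Effect of one switch)** *Consider a control that uses first mode $j$ and then mode $k$ on a subword $G(j,k,F)$. Suppose that it switches after the first letter of $j^P$ and before the last letter of $k^P$. Let $y$ be the value of $y_k$ at the beginning of the subword and $y'$ the value of $y_j$ at its end. The other entries $y_i$ are constant on the subword; let $z$ be their sum.*

1. *If $\theta(w)\le\theta+\eta$ for an integer $\eta\ge0$, then*

$$y'\le F(y+\eta)-z+\eta,\tag{3.1}$$

$$y'\le F(y+z+\eta)+\eta.\tag{3.2}$$

2. *If $u_0=y+\min\{z,0\}$ lies in $[\lambda,\lambda']$, the switch can be placed so that $y'=F(u_0)-\max\{z,0\}$. With this placement, the control stays in $\mathcal T$ on the subword if it is in $\mathcal T$ at both ends.*

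*Proof* Let $\theta+u$ be the number of letters $k$ in the subword before the switch. Then $u\ge\lambda$, and at the switch

$$y_k=y-\theta-u,\qquad y_j=\theta+u-y-z.\tag{3.3}$$

At least $\theta-F(u)$ letters $j$ follow the switch, and each decreases $y_j$ by one. Hence

$$y'\le F(u)+u-y-z.\tag{3.4}$$

If $\theta(w)\le\theta+\eta$, then (3.3) gives $u\le y+\eta$ and $u\le y+z+\eta$. Inserting these bounds into (3.4) proves (3.1) and (3.2).

For the second claim, switch immediately before the $(\theta+u_0+1)$st letter $k$. Then $u=u_0$, and (3.4) holds with equality. At the switch we have $y_k=-\theta-\min\{z,0\}$ and $y_j=\theta-\max\{z,0\}$. If the initial point is in $\mathcal T$, then $|z|\le2\theta$, so the switching point is in $\mathcal T$ as well. Both blocks then have their endpoints in $\mathcal T$. □

### 3.2 Register programs

Put $\kappa=n-2$. The $\kappa+1$ inactive modes will hold integer registers $v_0,\dots,v_\kappa$.

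**Definition 4 (Programs and runs)** An *instruction* is $S(\rho,F)$ or $T(\rho,F)$, where $\rho$ is a register and $F$ is a table. At any stage, the register named in the most recent $T$-instruction is *marked*. Before the first $T$-instruction, register $1$ is marked. A *program* is a sequence of instructions none of which names the currently marked register.

An *$\eta$-run* starts from arbitrary integer register values. Each instruction replaces $v_\rho$ by an integer $v_\rho'$ that satisfies, with $z=\sum_{\rho'\ne\rho}v_{\rho'}$,

$$v_\rho'\le F(v_\rho+\eta)-z+\eta\qquad\text{for }S(\rho,F),$$

$$v_\rho'\le F(v_\rho+z+\eta)+\eta\qquad\text{for }T(\rho,F).$$

An *exact run with bound $R$* is a $0$-run in which equality always holds, all register values lie in $[-R,R]$, and every table is evaluated inside its domain.

No run can pass an instruction whose right-hand side is $-\infty$. This is how a program rejects.

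**Lemma 2 (Simulation)** *Consider a program with $L$ instructions whose tables have size at most $R$, where $R$ is a positive integer. Set $\theta=4n^2R$ and $\sigma_{\max}=n-1+L$. From the tables one can write down, in time linear in its length, a word of length $O((n+L)\theta)$ whose (CIA) instance has these properties:*

1. *If the program has an exact run with bound $R$, then $\theta^*\le\theta$.*
2. *If $\theta^*\le\theta+\eta$ for an integer $0\le\eta\le\theta$, then the program has an $\eta$-run.*

*Proof* **Construction.** The word begins with the anchors $1^P2^P\cdots n^P$. After this prefix, we call $n$ the current mode and assign the registers to the other modes.

Let $H=\kappa R$. A register with value $v$ held by mode $i$ is represented by

$$y_i=v-R\ \text{ if it is unmarked},\qquad y_i=v-R+2H\ \text{ if it is marked}.\tag{3.5}$$

Suppose that $j$ is the current mode and that the next instruction names the register $\rho$ held by mode $k$. This register is unmarked. The entries $y_i$ with $i\ne j,k$ therefore sum to $z+H$, with $z$ as in Definition 4.

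- For $S(\rho,F)$, append $G(j,k,\tilde F)$, where $\tilde F(u)=F(u+R)-R+H$.
- For $T(\rho,F)$, first append $i^{2H}$, where $i$ holds the marked register. While mode $j$ is active, this removes the mark in (3.5) and lowers the above sum to $z-H$. Then append $G(j,k,\tilde F)$, where $\tilde F(u)=F(u+R+H)-R+2H$.

Afterwards, $k$ is the current mode and $j$ holds register $\rho$. Every $\tilde F$ has size at most $2R+2H\le\theta$, and every instruction contributes $O(\theta)$ letters.

**Claim 2.** Take a control with at most $\sigma_{\max}$ switches and $\theta(w)\le\theta+\eta$. In every anchor, select a letter on which the control uses the mode of that anchor. The sequence of anchors changes its mode exactly $n-1+L=\sigma_{\max}$ times. The control therefore switches exactly once between consecutive selected letters of different modes, and nowhere else.

Thus Lemma 1 applies to every switching word. Read off register values by (3.5), beginning at the end of the prefix. For an $S$-instruction, (3.1) becomes the inequality required in Definition 4. For a $T$-instruction, (3.2) does. We obtain an $\eta$-run.

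**Claim 1.** Take an exact run. Each representing value in (3.5) has modulus at most $2H$. The moduli of these values sum to at most $2H(\kappa+1)\le\theta/2$. All points that represent register values of the run therefore lie in $\mathcal T$, also after a mark has been removed.

Let $y_1,\dots,y_{n-1}$ represent the initial values. On the prefix, use mode $i$ for $P+y_i$ steps, for $i=1,\dots,n-1$, and then use mode $n$. Each switching time differs from the corresponding multiple of $P$ by at most $\theta/2$. The control thus stays in $\mathcal T$, and it produces the required initial values.

In an exact run we have $|z|\le H$. The sum of the entries $y_i$ with $i\ne j,k$ is then $z+H\ge0$ for an $S$-instruction and $z-H\le0$ for a $T$-instruction. In either case, Lemma 1.2 carries out the instruction exactly, with one switch and within $\mathcal T$. □

### 3.3 Encoding satisfiability

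A control chooses the initial register values freely, and it may fall short of the prescribed value in any instruction. We use $\kappa$ registers to store an assignment. The remaining register is a checksum, which prevents the control from profiting from a later change of that assignment.

**Proposition 1 (Gap reduction)** *Fix $n\ge4$. Consider a formula in conjunctive normal form with $\nu$ variables and $d\ge1$ clauses. Let $m=2^{\lceil\nu/\kappa\rceil}$, and let $\eta\ge0$ be an integer. There are an integer $\theta$ and a (CIA) instance with $n$ modes, a binary relaxed control and*

$$N=O(md(\eta+1)),\qquad\sigma_{\max}=n+1+d(4n-5),$$

*such that $\theta^*\le\theta$ if the formula is satisfiable and $\theta^*>\theta+\eta$ otherwise. The instance can be constructed in time $N\cdot\operatorname{poly}(\nu+d)$.*

*Proof* **The program.** Adding unused variables if necessary, split the variables into $\kappa$ groups with $m$ assignments each. Let $b_{\rho,l}(i)=1$ if $i\in[m]$ and the $i$th assignment of group $\rho$ satisfies clause $l$. Let $b_{\rho,l}(i)=0$ for all other integers $i$. Set

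$$\Gamma=3n\eta+1,\qquad R=4n^2m\Gamma.$$

For a nondecreasing function $\varphi:\mathbb Z\to\mathbb Z$, let $F_\varphi$ be the restriction of $u\mapsto\Gamma\varphi(\lfloor u/\Gamma\rfloor)$ to those $u\in[-R,R]$ whose image lies in $[-R,R]$. This domain is an interval, and it contains $0$ for every $\varphi$ used below. By our extension convention,

$$F_\varphi(u)\le\Gamma\varphi(\lfloor u/\Gamma\rfloor)\qquad\text{for all }u\in\mathbb Z.$$

To *apply $\varphi$ to register $\rho$* means to execute $S(\rho,F_\varphi)$ and then $T(\rho,\mathrm{id})$, where $\mathrm{id}$ is the identity on $[-R,R]$. The two occurrences of $z$ cancel. The program is as follows.

1. Execute $S(0,F)$, where $F=0$ on $[-R,R]$.
2. For each clause $l=1,\dots,d$:
   - (a) Apply $i\mapsto2ni$ to register $0$.
   - (b) For $\rho=1,\dots,\kappa$, apply $i\mapsto ni+b_{\rho,l}(i)$ to register $\rho$.
   - (c) Execute $T(0,F_\varphi)$ with $\varphi(i)=\lfloor(i-1)/n\rfloor$.
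   - (d) For $\rho=1,\dots,\kappa$, apply $i\mapsto\lfloor i/n\rfloor$ to register $\rho$.
3. Execute $T(0,F)$, where $F$ has domain $\{0\}$ and $F(0)=0$.

All functions used are nondecreasing, and no instruction names the marked register. There are $L=2+d(4\kappa+3)$ instructions. Lemma 2 yields an instance of the stated size, with $\eta\le\theta$.

**Satisfiable formulas.** Let $i_1,\dots,i_\kappa$ describe a satisfying assignment, and let $I=\sum_\rho i_\rho$. Start with $v_0=0$ and $v_\rho=\Gamma i_\rho$, and execute every instruction with equality and zero slack.

Step 1 gives $v_0=-\Gamma I$. After (a) and (b), the registers sum to $\Gamma(-nI+B_l)$, where

$$B_l=\sum_{\rho=1}^\kappa b_{\rho,l}(i_\rho).$$

Since $1\le B_l\le\kappa$, step (c) restores $v_0=-\Gamma I$. Step (d) restores the other registers. The argument in step 3 is therefore $0$. All values and arguments have modulus at most $\Gamma(2n\kappa m+\kappa(nm+1))\le R$. This is an exact run, so $\theta^*\le\theta$.

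**The converse.** Suppose that $\theta^*\le\theta+\eta$, and take an $\eta$-run. Say that a value $v$ is *capped by* $i$ if $v+\eta<\Gamma(i+1)$. Applying $\varphi$ to a value capped by $i$ gives a value of at most

$$\Gamma\varphi(i)+3\eta,\tag{3.6}$$

which is capped by $\varphi(i)$.

For $\rho\ge1$, define $i_\rho=\lfloor(v_\rho+\eta)/\Gamma\rfloor$ from the initial values, and define $I$ and $B_l$ as above. Then $v_\rho$ is capped by $i_\rho$, and $v_\rho\ge\Gamma i_\rho-\eta$. Step 1 therefore gives $v_0\le-\Gamma I+(\kappa+1)\eta$, which is capped by $-I$.

Set $s_0=0$. Let $s_l=2s_{l-1}$ if $B_l\ge1$, and $s_l=2s_{l-1}-1$ otherwise. Suppose that, before clause $l$, register $0$ is capped by $s_{l-1}-I$ and each register $\rho\ge1$ is capped by $i_\rho$. By (3.6), the argument of the table in step (c) is at most

$$\Gamma(2ns_{l-1}-nI+B_l)+(3\kappa+4)\eta.$$

We have $(3\kappa+4)\eta<\Gamma$ and $0\le B_l<n$. After steps (c) and (d) it follows that

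$$v_0\le\Gamma(s_l-I)+\eta,\qquad v_\rho\le\Gamma i_\rho+3\eta\quad(\rho\ge1).$$

These bounds imply the caps needed for the next clause, so they hold for all $l$.

The argument in step 3 is consequently at most $\Gamma s_d+(3\kappa+2)\eta<\Gamma(s_d+1)$. It must be nonnegative, so $s_d\ge0$. This forces $B_l\ge1$ for every $l$. The partial assignments given by the indices $i_\rho$ that lie in $[m]$ thus satisfy all clauses. □

**Theorem 1 (Lower bound for $n\ge4$)** *Fix $n\ge4$, a rational $\gamma\ge0$ and $\varepsilon>0$ such that*

$$c=(n-2)(1-\gamma)-\varepsilon\ge1.$$

*Suppose that an algorithm with run time $O(N^c)$ returns, for every (CIA) instance with $n$ modes, an equidistant grid and a binary relaxed control, a feasible control with $\theta(w)\le\theta^*+N^\gamma$. Then satisfiability of formulas with $\nu$ variables and $d$ clauses can be decided in time*

$$2^{(1-\varepsilon/(n-2))\nu}\operatorname{poly}(\nu+d),$$

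*and SETH is false. For $\gamma=0$, the same conclusion follows from an exact algorithm for (CIA-$\theta$) with run time $O(N^c)$.*

*Proof* The assumptions imply $\gamma<1$. Choose an integer constant $C$ such that $N\le Cmd\eta$ in Proposition 1 for all $\eta\ge1$. Take

$$\eta=\big\lceil(Cmd)^{\gamma/(1-\gamma)}\big\rceil.$$

Then $N^\gamma\le(Cmd)^\gamma\eta^\gamma\le\eta$. The returned control therefore satisfies $\theta(w)\le\theta+\eta$ if and only if the formula is satisfiable.

Moreover, $N=O((md)^{1/(1-\gamma)})$ and $c/(1-\gamma)\le\kappa-\varepsilon$. Constructing the instance, running the algorithm and evaluating its output thus take time $m^{\kappa-\varepsilon}\operatorname{poly}(\nu+d)$. Since $m\le2\cdot2^{\nu/\kappa}$, this is the stated bound.

For (CIA-$\theta$), take $\eta=0$ and compare $\sigma^*$ with $\sigma_{\max}$. □

**Remark 1** For clauses of bounded width, $d$ is polynomial in $\nu$ once duplicates are removed. The corresponding instances have a switching limit that is polylogarithmic in $N$.

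## 4 Exact Rounding for $n=3$

Throughout this section, $n=3$ and the relaxed control is arbitrary. We first solve (CIA-$\theta$). At any given time, the tube can contain on the order of $\theta^2$ points. We show that it suffices to record a constant number of lattice segments per time.

### 4.1 Exchange properties

**Definition 5 (Timely paths and cost functions)** A path is *timely* if every block other than the first starts at a point where its own mode $j$ satisfies $x_j>-1$. For $W\in\mathcal T$ and $q\in[3]$, let

- $f(W,q)$ be the least cost of a path from $0$ to $W$ whose last block has mode $q$;
- $g(W,q)$ be the least cost of a path from $W$ to time at least $N$ whose first block has mode $q$;
- $\tilde g(W,q)$ be the latter minimum taken over timely paths only.

Minima over empty sets are infinite. We have $g\le\tilde g$, and joining two paths gives $f(W,q)+g(W,q)\ge\sigma^*$.

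**Lemma 3 (Lowering and raising)**

1. *Consider a path from $0$ to $W$ with $W_k\ge1$ and $x_k(W-e_k)\le0$. Deleting its last step of mode $k$ gives a path from $0$ to $W-e_k$.*
2. *Consider a path from $W$ with $x_k(W+e_k)\ge0$. Starting at $W+e_k$ instead and deleting the first step of mode $k$, if there is one, gives a path that ends no earlier. This operation preserves timeliness.*

*In both cases the sequence of block modes is unchanged.*

*Proof* Let $i,j$ be the other two modes.

1. Each point $V$ after the deleted step becomes $V'=V-e_k$. Since $V_k=W_k$ and $|V|\le|W|$,

$$-\theta\le x_k(V)\le x_k(V')\le x_k(W-e_k)\le0.$$

Also $x_i(V')\le x_i(V)\le\theta$, and likewise for $j$. It follows that $x_i(V')=-x_k(V')-x_j(V')\ge-\theta$, and likewise for $j$.

2. Each point $V$ before the first step of mode $k$ becomes $V'=V+e_k$. Now

$$0\le x_k(W+e_k)\le x_k(V')\le x_k(V)\le\theta.$$

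Also $x_i(V')\ge x_i(V)\ge-\theta$, and likewise for $j$. Hence $x_i(V')=-x_k(V')-x_j(V')\le\theta$, and likewise for $j$. At every changed point, $x_i$ and $x_j$ have not decreased and $x_k\ge0$. Timeliness is therefore preserved. □

**Example 1** Lemma 3 fails for four modes. Take $\theta=1$, the relaxed control with mode sequence $3,4,2$, and the binary control with mode sequence $1,2,2$. This is a path to $W=(1,2,0,0)$. We have $x(W-e_1)=(0,-2,1,1)$, so $x_1(W-e_1)\le0$ but $W-e_1\notin\mathcal T$.

**Lemma 4 (Normal forms)**

1. *We have $\min_q\tilde g(0,q)=\sigma^*$.*
2. *If $|W|<N$ and $\tilde g(W,q)<\infty$, this minimum is attained by a timely path with the following properties. It ends at time $N$. Consecutive blocks have different modes, and only the first block may be empty. Every block other than the last ends at a point where its own mode $j$ satisfies $x_j<1$.*

*Proof* 1. We may assume $\sigma^*<\infty$. Among the optimal paths from $0$ to time $N$, choose one whose sequence of block lengths is lexicographically smallest.

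Suppose that a block of mode $k$ starts at $V$ with $x_k(V)\le-1$. Then $V_k\ge1$ and $x_k(V-e_k)\le0$. Apply Lemma 3.1 to the part before $V$, and let the block start at $V-e_k$. This shortens an earlier block at unchanged cost, a contradiction.

2. Take an optimal timely path and truncate it at time $N$. Removing an empty block other than the first preserves timeliness and lowers the cost. So does merging consecutive blocks of equal mode. Hence neither operation is possible. Among these paths, choose one whose sequence of block lengths is lexicographically largest.

Suppose that a block of mode $j$ other than the last ends at $V$ with $x_j(V)\ge1$. Then $|V|<N$ and $x_j(V+e_j)\ge0$. Extend this block by one step and apply Lemma 3.2 to the remainder. The deviation of the next block's mode at its start does not decrease, so the whole path stays timely. After truncation at time $N$, it contradicts our choice. □

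**Lemma 5 (Comparison at equal time)** *Let $q\ne r$, and let $U,V\in\mathcal T$ satisfy $V=U+\delta(e_q-e_r)$ for an integer $\delta\ge0$.*

1. *If $x_r(V)\le0$, then $f(V,q)\le f(U,q)$.*
2. *If $x_r(U)\ge0$, then $g(U,q)\le g(V,q)$ and $\tilde g(U,q)\le\tilde g(V,q)$.*

*Proof* 1. We have $x_r(U-\delta e_r)\le x_r(V)\le0$. Applying Lemma 3.1 $\delta$ times turns a path to $U$ into a path to $U-\delta e_r=V-\delta e_q$. Extend its last block by $\delta$ steps.

2. We have $x_r(V+\delta e_r)\ge x_r(U)\ge0$. Applying Lemma 3.2 $\delta$ times turns a path from $V$ into a path from $V+\delta e_r=U+\delta e_q$. Let its first block start at $U$. □

### 4.2 Definition of the algorithm

The algorithm inspects a path only when some inactive mode has deviation close to zero.

**Definition 6 (Central modes and cells)** Mode $p$ is *central* at $W$ if $-1<x_p(W)\le2$. Equivalently, $W_p=\lceil A_p(|W|)\rceil-h$ for some $h\in\{0,1,2\}$.

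Fix a time $t$, an ordering $(p,q,r)$ of the modes and such an $h$. Partition the points $W\in\mathcal T$ with $|W|=t$ and $W_p=\lceil A_p(t)\rceil-h$ according to

- whether $x_q\le0$ or $x_q>0$, and
- whether $x_r\le-1$, $-1<x_r\le0$ or $x_r>0$.

The nonempty parts are the *cells* with ordering $(p,q,r)$. We call $q$ their *mode*.

There are $O(1)$ cells per time. Each is a lattice segment on which $W_r$ ranges over an interval, and its endpoints can be computed in constant time. A cell with $-1<x_r\le0$ is a single point.

**Lemma 6 (Three cost values suffice)** *If $U$ and $V$ lie in the same cell of mode $q$, then $f(U,q)+g(V,q)\ge\sigma^*-2$.*

*Proof* If $U_r\ge V_r$, one of the two parts of Lemma 5 applies and gives $f(U,q)+g(V,q)\ge\sigma^*$. Otherwise $U_q>V_q$, and the same argument with $q$ and $r$ exchanged gives $f(U,r)+g(V,r)\ge\sigma^*$. Adding an empty block shows that $f(U,r)\le f(U,q)+1$ and $g(V,r)\le g(V,q)+1$. □

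Between inspections, reachable points are stored implicitly.

**Definition 7 (Bases and regions)** A *base* consists of an ordering $(i,j,k)$ of the modes, a cost $\mu$, and a lattice segment $B\subset\mathcal T$ with direction $e_i$ or $e_i-e_j$. The segment may be a single point. All its points have the same $k$th coordinate $c$. Let

$$D=\max\{t\le N:A_k(t)\le c+\theta\}.$$

The base generates two *regions*:

- The *sheet* is $\{E+\xi e_j:E\in B,\ \xi\in\mathbb N_0\}$. It has mode $j$ and cost $\mu$. It *covers* those of its points that lie in $\mathcal T$.
- The *solid* is $\{V+\zeta e_k:V\text{ in the sheet},\ |V|\le D,\ \zeta\in\mathbb N_0\}$. It has mode $k$ and cost $\mu+1$. It *covers* those of its points that lie in $\mathcal T$ and satisfy $x_i\le0$.

**Definition 8 (Recording)** Let $(p,q,r)$ be an ordering of the modes. There are two ways to record points with mode $q$ and cost $\mu$.

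- To *record a segment* $B$ with direction $e_r-e_q$, create the base $B$ with ordering $(r,q,p)$ and cost $\mu$.
- To *record a point* $U$, create the base $\{U\}$ with ordering $(r,q,p)$ and cost $\mu$. Also create two bases with cost $\mu+1$ and orderings $(q,p,r)$ and $(q,r,p)$, both on the segment

$$\{U+\delta e_q\in\mathcal T:0\le\delta\le N-|U|\}.$$

The last segment is the maximum dwell block of [12], with all its intermediate points retained as possible switching points.

---

**Algorithm 1: Checkpoint Rounding**

**Input:** A relaxed control with three modes and a threshold $\theta\ge0$.

1. For every $q\in[3]$, record the point $0$ with mode $q$ and cost $0$.
2. For $t=1,\dots,N-1$, process every cell $C$ of time $t$. Let $(p,q,r)$ be its ordering, and use only regions of mode $q$ created before time $t$.
   - (a) Find the least cost $\mu_0$ of a region that covers a point of $C$. If there is none, skip $C$.
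   - (b) For each $\mu\in\{\mu_0,\mu_0+1,\mu_0+2\}$, find the point $U\in C$ with largest $U_r$ that is covered by a region of cost $\mu$, if there is one.
   - (c) For each such pair $(\mu,U)$, record with mode $q$ and cost $\mu$ the segment $\{V\in C:V_r\le U_r\}$ if $x_r\le-1$ on $C$, and the point $U$ otherwise.
3. **Return** the least cost of a region that covers a point of time $N$, or $\infty$ if there is none.

---

### 4.3 Solution quality

**Lemma 7 (Covered points are reachable)** *If a region of mode $q$ and cost $\mu$ created by Algorithm 1 covers $W$, then $f(W,q)\le\mu$.*

*Proof* We use induction on the order of creation. Consider a new base with ordering $(i,j,k)$ and cost $\mu$. Each of its points $E$ satisfies $f(E,j)\le\mu$. For a recorded segment, this follows from the induction hypothesis and Lemma 5.1. For the bases of a recorded point, it follows by extending the last block and, where necessary, adding an empty block.

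A covered point of the sheet is reached from a point of the base by a block of mode $j$ with both endpoints in $\mathcal T$. This proves the claim for the sheet.

Now let $W=V+\zeta e_k$ be covered by the solid, where $V=E+\xi e_j$ and $|V|\le D$. Then

$$-\theta\le x_i(E)\le x_i(V)\le x_i(W)\le0,\qquad-\theta\le x_k(E)\le x_k(V)\le\theta.$$

Moreover, $x_j(V)\le x_j(E)\le\theta$ and $x_j(V)=-x_i(V)-x_k(V)\ge-\theta$. Hence $V\in\mathcal T$, and $W$ is reached with one further switch. □

**Proposition 2 (Optimality)** *Algorithm 1 returns $\sigma^*$.*

*Proof* By Lemma 7, the returned value is at least $\sigma^*$. For the converse, assume $\sigma^*<\infty$.

Call a triple $(W,q,\mu)$ *good* if $\mu+\tilde g(W,q)\le\sigma^*$. Call it *recorded* if $W$ is a point, or lies on a segment, recorded with mode $q$ and cost $\mu$. By Lemma 4.1, a good triple is recorded at time $0$. Choose a good recorded triple $(W,q,\mu)$ with the largest time $t=|W|<N$.

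Take a continuation from $W$ as in Lemma 4.2, and let $W(s)$ be its point of time $s$. Let $t'>t$ be the first time at which some mode other than that of the preceding step is central. If no such time exists before $N$, put $t'=N$. Write $W'=W(t')$, and let $q'$ be the mode of the step that leads to $W'$.

**Step 1: The blocks that start before $t'$ have distinct modes.** We use the following observation.

> (∗) Suppose that mode $i$ makes no step between times $s$ and $s'$, where $t\le s<s'<t'$, and that $x_i(W(s))<1$. Then $x_i(W(s'))\le-1$.

Indeed, after one step we have $x_i<2$. Mode $i$ is not central at that point, by the choice of $t'$. Hence $x_i\le-1$, and the argument repeats.

Suppose now that a block of mode $i$ ends at time $s$, and that the next block of that mode starts at time $s'<t'$. Lemma 4.2 gives $s<s'$ and $x_i(W(s))<1$. Then (∗) contradicts timeliness. In particular, at most three blocks start before $t'$, counting the possibly empty first block of mode $q$.

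**Step 2: The point $W'$ is covered.** Let $\mu'$ be $\mu$ plus the number of blocks, other than the first, that start before $t'$. The rest of the continuation shows that $(W',q',\mu')$ is good. We claim that a region of mode $q'$ and cost $\mu'$, created at time $t$, covers $W'$.

Suppose first that $W$ lies on a recorded segment, so that $x_r(W)\le-1$. By (∗) and timeliness, no block of mode $r$ starts before $t'$, and $x_r(W(t'-1))\le-1$. Hence $x_r(W')\le0$. The mode sequence is $(q)$ or $(q,p)$. In the first case the sheet of the segment covers $W'$. In the second case its solid does, because the switching point lies in $\mathcal T$ and therefore has time at most $D$.

Suppose next that $W$ is a recorded point. For the mode sequence $(q)$, the sheet of $\{W\}$ covers $W'$. Otherwise the sequence is $(q,j)$ or $(q,j,k)$, and the first block ends on the base with ordering $(q,j,k)$. For $(q,j)$, the sheet of this base covers $W'$. For $(q,j,k)$, the second switching point has time at most $D$. Furthermore, (∗) applied at the end of the first block gives $x_q(W(t'-1))\le-1$, so $x_q(W')\le0$. Thus the solid of this base covers $W'$.

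**Step 3: We have $t'=N$.** Otherwise $W'$ lies in a cell $C$ of time $t'$ with some ordering $(p',q',r')$. Let $\mu_0\le\mu'$ be the least cost found for this cell. By Lemmas 6 and 7,

$$\mu_0\ge\sigma^*-2-g(W',q')\ge\sigma^*-2-\tilde g(W',q')\ge\mu'-2.$$

The algorithm therefore processes the cost $\mu'$ and finds a point $U\in C$ with $U_{r'}\ge W'_{r'}$. There are three cases.

- If $x_{r'}\le-1$ on $C$, the recorded segment contains $W'$.
- If $-1<x_{r'}\le0$ on $C$, then $U=W'$.
- If $x_{r'}>0$ on $C$, then $(U,q',\mu')$ is good by Lemma 5.2.

In each case a good triple is recorded at time $t'>t$, a contradiction.

Hence $t'=N$, and the returned value is at most $\mu'\le\sigma^*$. □

### 4.4 Run time

**Lemma 8 (Implementation)** *Algorithm 1 can be carried out with $O(N\log^2N)$ operations. This includes the construction of an optimal control if $\sigma^*<\infty$.*

*Proof* At each time, $O(1)$ bases are created. Their endpoints and the values $D$ are found by binary search. There are thus $O(N)$ regions. The largest cost grows by at most two per time, so all costs are at most $2N$.

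**Description of the regions.** Let $E$ be the endpoint of a base with the smaller $i$th coordinate. The sheet is described by $W_k=E_k$, an interval for $W_i$, and one further inequality. This inequality is $W_j\ge E_j$ for direction $e_i$, and $W_i+W_j\ge E_i+E_j$ for direction $e_i-e_j$. For the solid, replace $W_k=E_k$ by $W_k\ge E_k$ and add $W_i+W_j\le D-E_k$. Every region is therefore given by $O(1)$ bounds on coordinates and on sums of two coordinates.

**Intersection with the cells.** Fix an ordering $(p,q,r)$ and $h\in\{0,1,2\}$, and put $c(t)=\lceil A_p(t)\rceil-h$. The corresponding cells lie on the line

$$W_p=c(t),\qquad W_r=u,\qquad W_q=t-c(t)-u.$$

Both $c(t)$ and $t-c(t)$ are nondecreasing. Bounds on $W_p$ or $W_q+W_r$ thus restrict $t$ to an interval. Every other bound compares $u$ with a constant plus one of the four functions

$$-c(t),\qquad0,\qquad t-c(t),\qquad t.$$

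The difference of any two of these functions is monotone. With $O(1)$ binary searches, we can therefore split the times after the creation of a region into $O(1)$ intervals of two kinds. On the first kind, the region misses the line. On the second kind, it meets the line in a nonempty interval

$$\beta+\psi(t)\le u\le\beta'+\psi'(t),$$

where $\beta,\beta'$ are fixed constants and $\psi,\psi'$ are fixed functions from the list. We insert the pair $(\beta,\beta')$ into a data structure when such a time interval begins, and delete it when the interval ends.

**Queries.** Group the current pairs by $(\psi,\psi')$ and by the sign condition $x_i\le0$, if any, of their region. There are $O(1)$ groups. On each cell, a sign condition holds either everywhere or nowhere. A query consults only the groups whose condition holds.

For every group and every dyadic interval of costs, keep a balanced search tree keyed by $\beta$ that stores subtree maxima of $\beta'$. An insertion or deletion changes $O(\log N)$ trees and takes $O(\log^2N)$ operations.

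Consider a cell $u_1\le u\le u_2$ and one tree. Find the largest $\beta'$ among the pairs with $\beta+\psi(t)\le u_2$. Some interval of this tree meets the cell if and only if such a pair exists and $\beta'+\psi'(t)\ge u_1$. In that case, the largest covered value of $u$ is $\min\{u_2,\beta'+\psi'(t)\}$. This takes $O(\log N)$ operations.

Descending through the dyadic cost intervals now finds $\mu_0$ with $O(\log^2N)$ operations. The trees for single costs give the points in step 2(b).

At time $N$, a bound on the sum of two coordinates is a bound on the third. The tube and sign conditions are coordinate bounds as well. Step 3 therefore takes constant time per region.

**Construction of the control.** With each recording, store its point $U$ and a region that covered $U$. Following these links backward from time $N$ gives at most $N$ recordings, since their times strictly decrease.

Process them forward as in the proof of Lemma 7. Each recording adds or extends $O(1)$ blocks. A recorded segment also deletes some of the most recent steps of one mode, as in Lemma 5.1. With one stack of nonempty blocks per mode, all deletions together take $O(N)$ operations. □

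**Theorem 2 (Exact solution for $n=3$)** *For three modes, an equidistant grid and any relaxed control, (CIA-$\theta$) can be solved with $O(N\log^2N)$ operations for every $\theta\ge0$. Problem (CIA) can be solved exactly with $O(N\log^3N)$ operations for every $\sigma_{\max}$.*

*Proof* The first claim follows from Proposition 2 and Lemma 8.

The value $\sigma^*$ is nonincreasing in $\theta$, and $0\le\theta^*\le N$. Binary search finds the least integer threshold $K$ with $\sigma^*\le\sigma_{\max}$. Then $\theta^*\in(K-1,K]$.

Moreover, $\theta^*=|A_i(t)-\ell|$ for some $i\in[3]$, $t\in[N]$ and $\ell\in\mathbb Z$. At most $6N$ numbers of this form lie in $(K-1,K]$. Sort them and perform a second binary search. In total, Algorithm 1 is called $O(\log N)$ times. □

## 5 Conclusions

On equidistant grids, the near-linear run time that Sager and Zeile obtained for two modes can be achieved for three modes, with exact optimality. Under SETH, it cannot be achieved for four or more modes, even for bang-bang relaxed controls. The difference lies in the exchange property of Lemma 3. With three modes, a constant number of lattice segments per time carries all the information needed to continue optimally. With four modes, the accumulated deviations can store two independent indices and a checksum.

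We have not proved a matching upper bound for $n\ge4$, so the exact exponent in that range remains open. Algorithm 1 has not been implemented, and its constants have not been optimized. Our results do not cover mode-dependent switching costs, and the algorithm does not cover non-equidistant grids.
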